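\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hy}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\Ex}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\odds}{odds}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{How Many Agents Does a Hypothesis Market Need?\\ Herding and the Dual VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Wei proposed a market for federated learning in which users post classifiers one after another, each being paid for the improvement over the previous one. The market is truthful and has a bounded budget. We ask whether it learns. For Bayesian agents with $m$ private examples each, we determine the worst-case limiting excess risk exactly. It is $1/8$ for $m=1$ and about $0.154/m$ for large $m$, however complex the problem is. We then show that the number of agents needed is governed by the \emph{dual} VC dimension $d^*$. For a fixed small target $\eps$ and fixed $m\ge1/\eps$, it is $\exp(\Theta(d^*))$ for every hypothesis class. This can be doubly exponential in the VC dimension, whereas linearly many agents suffice if data are pooled. For finite classes we also find how the number falls as $m$ grows. The lower bounds hold for every mechanism under which agents report their Bayes classifiers, and changing the loss inside the Correlated Agreement score does not avoid them. Eliciting real-valued hypotheses with a quadratic charge does: on hard instances with $M$ states, it reduces the number of agents from $\exp(\Omega(M/\eps))$ to $O(\ln M/\eps^2)$, without ground truth labels.
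\end{abstract}

\section{Introduction}

A federated learning system collects models from users who keep their data to themselves, and these users need a reason to contribute good models. Liu and Wei \cite{liuwei} supply one by scoring reported classifiers with Correlated Agreement (CA). They also turn the score $S$ into a market: the agent arriving at time $t$ replaces the current classifier $f_{t-1}$ by $f_t$ and receives $S(f_t)-S(f_{t-1})$. The score can be computed from true labels or from an independent survey. With balanced binary classes, an agent's expected payment is proportional to the accuracy it adds.

These guarantees concern a single trade. The designer, however, keeps the classifier that stands when the market closes. An agent whose data shift its belief, but not far enough to change a predicted label, truthfully reposts $f_{t-1}$, and its data are largely lost. This leads to our question: \emph{How accurate is the closing classifier of a truthful hypothesis market, and how many agents does it take to get there?} We give each agent $m$ private examples and take the worst case over common priors.

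\paragraph{With unlimited agents} The excess risk over the Bayes classifier converges to at most an explicit number $\rho_m\approx0.154/m$, and no smaller number works (Theorem \ref{thm:limit}). No hypothesis class appears in this bound.

\paragraph{With finitely many agents} Suppose the Bayes classifier lies in a class of dual VC dimension $d^*$, and $m=\lceil1/\eps\rceil$. For every class with $d^*$ above an absolute constant, the number $T$ of agents needed for excess risk $\eps$ satisfies
\[
\Omega(d^*/\eps)\;\le\;\ln T\;\le\;O\big((d^*/\eps)\ln(1/\eps)\big)
\]
(Theorem \ref{thm:dual}). For classes of $M$ hypotheses the worst case is $\exp(\Theta(M/\eps))$. It stays doubly exponential in $\ln M$ until $m$ reaches order $\ln M/\eps$. It then becomes $M^{\Theta(K)}$, where $K=\ln M/(m\eps^2)$ is, up to a constant, a number of agents who could learn by pooling their data (Theorem \ref{thm:finite}).

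\paragraph{With real-valued hypotheses} The Calibrated CA scores of \cite{liuwei} accept soft predictions, but they elicit only a sign at each feature and inherit the lower bounds. Subtracting a quadratic term makes the market learn at a polynomial rate when there are finitely many states (Theorem \ref{thm:quad}).

All proofs are in the Appendix.

\subsection{Related works}

\paragraph{Information elicitation and markets} The market of \cite{liuwei} combines market scoring rules \cite{hanson} and their use for hypotheses \cite{af} with CA \cite{dg,safp}. Frongillo and Waggoner \cite{fw} study which market axioms are met by scoring rule markets for general statistics. Whether prices aggregate information is known to depend on the securities traded \cite{ostrovsky,crv}. These works do not bound the number of traders needed to learn a classifier. Used as a training loss \cite{liuguo}, CA is known to favor confident predictions \cite{cheng} and can be unbounded \cite{bm}; Lemma \ref{lem:score} is the form of these observations that we need.

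\paragraph{Social learning} In equilibrium the market is a sequential social learning process whose actions are classifiers. That coarse actions cause herding is classical \cite{banerjee,bhw,ss}, as is the fact that continuous actions can prevent it \cite{lee}. Our upper bounds for this market use the improvement principle of \cite{adlo}: an agent does at least as well as any rule for editing its predecessor's action. The closest general result is due to Kartik, Lee, Liu and Rappoport \cite{kllr}, who bound limiting welfare from below by the welfare at beliefs where agents ignore their signals. Theorem \ref{thm:limit} can be read as an exact worst-case evaluation of that bound for classification. They leave the speed of convergence open. The speed results of \cite{hmt,rv} concern two states, and recent work treats herding with several states \cite{chen} and over rankings \cite{hg}. We know of no earlier bound on the speed of Bayesian social learning in terms of the dimension of a hypothesis class.

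\paragraph{Learning by passing models} Kearns, Roth and Ryu \cite{krr} and Bateni et al.\ \cite{bateni} obtain polynomial rates for chains of learners who hold different \emph{features} and pass on real-valued predictions. Our agents hold different \emph{examples}, and their reports are determined by payments. The dual VC dimension is familiar from upper bounds on sample compression \cite{my}. Here it gives a lower bound as well, class by class.

\section{Formulation}

Labels take values in $\{\pm1\}$. Features are drawn from a known distribution $\mu$ on $\X$. An unknown state $\theta$, drawn from a prior common to the agents, determines the regression function $r_\theta(x)=\E[Y\mid X=x,\theta]$. As in the accuracy results of \cite{liuwei}, classes are balanced: $\int r_\theta\,d\mu=0$ for all $\theta$. We call $\mu$, the prior and $r$ together a \emph{problem}. The risk of $f:\X\to\{\pm1\}$ is
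\[
R_\theta(f)=\PP(f(X)\ne Y\mid\theta)=\tfrac12-\tfrac12\textstyle\int fr_\theta\,d\mu .
\]
Let $h_\theta$ be a Bayes classifier, so $h_\theta r_\theta\ge0$. If $h_\theta$ can always be chosen in a class $\Hy$, we speak of an \emph{$\Hy$-problem}. All functions and strategies are jointly measurable in their arguments. The letters $c,C$ denote positive absolute constants, and $u_+=\max(u,0)$.

\subsection{The hypothesis market}

The market opens at a fixed $f_0$. Agent $t$ holds a set $D_t$ of $m$ labeled examples, and all examples are independent given $\theta$. The agent sees $f_0,\dots,f_{t-1}$, posts any classifier $f_t$, and does not trade again. Hypotheses that agree $\mu$-almost everywhere count as the same report. After closing, agent $t$ is paid $S(f_t)-S(f_{t-1})$.

The score uses fresh features with reference labels $\tilde Y$. These are survey answers that depend on $(\theta,X,Y)$ only through $Y$, with error rates $\alpha',\beta'$ on the two classes. The agents know $\kappa:=1-\alpha'-\beta'>0$. Ground truth verification is the case $\kappa=1$. For a loss $\ell$ and three independent draws, the Calibrated CA score of \cite{liuwei} is
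\[
S_\ell(f)=-\ell(f(x),\tilde y)+\ell(f(x'),\tilde y'').
\]
Averaging over more draws does not change incentives.

\begin{lemma}\label{lem:score}
Let $\ell$ be bounded and $\omega(z)=\ell(z,-1)-\ell(z,+1)$. Then $\E[S_\ell(f)\mid\theta]=\frac\kappa2\int\omega(f(x))\,r_\theta(x)\,d\mu(x)$.
\end{lemma}

Until Section \ref{sec:real}, $S$ is the plain CA score, given by the 0-1 loss. Its expectation is $\kappa(\frac12-R_\theta(f))$, as shown in \cite{liuwei}. A strategy profile is therefore a Bayesian Nash Equilibrium exactly when each agent truthfully posts the Bayes classifier of its belief:
\begin{equation}\label{eq:truth}
f_t(x)=\sgn p_t(x)\ \text{ wherever } p_t(x)\neq0,\qquad p_t(x):=\E[r_\theta(x)\mid f_1,\dots,f_{t-1},D_t].
\end{equation}
Ties may be broken in any way. We measure progress by the excess risk $\Ex_t=\E[R_\theta(f_t)-R_\theta(h_\theta)]$. It is nonincreasing in $t$, because agent $t$ could repost $f_{t-1}$.

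\begin{definition}
$T_\Hy(m,\eps)$ is the least $T\ge1$ such that $\Ex_T\le\eps$ for every $\Hy$-problem, every $f_0$ and every equilibrium. It is $\infty$ if there is no such $T$.
\end{definition}

\section{Aggregation with unlimited agents}

We begin with the limit $t\to\infty$. Define
\[
\eta_m=\max_{0\le b\le1}b(1-b)^m=\frac{m^m}{(m+1)^{m+1}},\qquad
\rho_m=\max_{0\le a\le1}\frac{a\,\eta_m}{\eta_m+a(1+a)^m}.
\]

\begin{theorem}\label{thm:limit}
In every equilibrium of every problem, $\lim_t\Ex_t\le\rho_m$. For each $\rho<\rho_m$, there is a problem with two features and two states in which $\Ex_t\ge\rho$ for all $t\ge1$. Moreover $\rho_1=\frac18$, $\frac1{12m}<\rho_m\le\frac1{em}$, and
\[
\lim_{m\to\infty}m\rho_m=\Big(\min_{s>0}\,\big(1/s+e^{1+s}\big)\Big)^{-1}\approx0.154 .
\]
\end{theorem}

So agents with one example each eventually come within $1/8$ of the Bayes risk on any problem. A lone learner with $m$ examples has worst-case excess risk of order $1/\sqrt m$ even for two hypotheses.

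The proof compares agent $t$ with a simple editing rule. The rule cuts $\X$ into cells, and occasionally flips the current classifier on a cell when the private examples there contradict it.

\begin{lemma}\label{lem:edit}
Fix a classifier $g$, a finite partition of $\X$, an integer $1\le k\le m$ and $\tau\in(0,1]$. For a cell $Q$ let $v_Q=-\int_Qgr_\theta\,d\mu$ and $\nu_Q=\mu(Q)+\tau$. There is a randomized rule that turns $k$ examples into a classifier $f$ such that, for every $\theta$,
\[
\E[R_\theta(g)-R_\theta(f)\mid\theta]=\Big(\frac\tau3\Big)^k\sum_Qv_Q\Big(1+\frac{v_Q}{\nu_Q}\Big)^k .
\]
\end{lemma}

A cell on which flipping helps contributes at least $v_Q$ to the sum. A cell on which it hurts costs at most $\eta_k\nu_Q\le\nu_Q/(ek)$. This explains the order $1/m$. The prefactor $(\tau/3)^k$ is tiny when many cells are needed, and the next section shows that the market really can be that slow.

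\section{Aggregation with finitely many agents}

\subsection{General classes: the dual VC dimension}

The \emph{dual VC dimension} $d^*$ of $\Hy$ is the supremum of all $M$ for which there are $h_1,\dots,h_M\in\Hy$ such that $(h_1(x),\dots,h_M(x))$ takes all $2^M$ values as $x$ ranges over $\X$.

\begin{theorem}\label{thm:dual}
Let $0<\eps\le1/100$, and let $\Hy$ be any class with dual VC dimension $d^*\ge1$.
\begin{enumerate}
\item[(a)] If $m\ge1/\eps$, then $\ln T_\Hy(m,\eps)\le C\,\dfrac{d^*}{\eps}\ln\dfrac1\eps$.
\item[(b)] If $d^*e^{-90m\eps}\ge3456$, then $\ln T_\Hy(m,\eps)\ge c\,\dfrac{d^*}{\eps}\,e^{-90m\eps}$. In particular $T_\Hy(m,\eps)=\infty$ if $d^*=\infty$.
\end{enumerate}
\end{theorem}

For fixed $\eps$ and $m\ge1/\eps$ we get $\ln T_\Hy=\Theta(d^*)$ as $d^*\to\infty$, uniformly over classes. A class of VC dimension $d$ has $d^*<2^{d+1}$ \cite{assouad}. The $M=2^d$ coordinate functions on $\{\pm1\}^M$ have VC dimension $d$ and $d^*=2^d$. The worst case over classes of VC dimension $d$ is therefore
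\[
T=\exp\big(\Theta(2^d)\big).
\]

\paragraph{Why the market stalls} In the hard instances the label is a noisy copy of one of $M$ hypotheses. At each feature, about three quarters of the hypotheses agree, so the first agents post the majority vote. The $\exp(\Omega(M))$ features are chosen so that examples at other features cannot overturn the majority at a given one. To change any label, an agent must draw the same feature (up to sign) about $1/\eps$ times. Until someone does, everyone posts the same classifier, even after their combined data have identified the true hypothesis.

\paragraph{Remark} Our lower bounds use the payments only through \eqref{eq:truth}. By Lemma \ref{lem:quiet} in the Appendix, they hold under any mechanism in which agents report the Bayes classifiers of their beliefs. They also hold if reports are sealed, and if the designer knows the prior and combines all reports optimally.

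\subsection{Finite classes: when more local data help}

Let $T_M(m,\eps)$ be the supremum of $T_\Hy(m,\eps)$ over classes with at most $M$ hypotheses. Write $\Lambda=\ln M$ and $K=\Lambda/(m\eps^2)$. Empirical risk minimization on the pooled data of $\lceil2K\rceil$ agents has expected excess risk at most $\eps$.

\begin{theorem}\label{thm:finite}
Let $\eps$ be below a sufficiently small absolute constant, and let $M\ge\eps^{-5}$.
\begin{enumerate}
\item[(i)] If $m\le1/(12\eps)$, then $T_M(m,\eps)=\infty$.
\item[(ii)] If $1/\eps\le m\le c\Lambda/\eps^2$, then
\[
c\left(\frac{Me^{-200m\eps}}{\eps}+\frac{\Lambda^2}{m\eps^2}\right)\le\ln T_M(m,\eps)\le C\left(\frac{Me^{-m\eps/6}}{\eps}+\frac{\Lambda^2}{m\eps^2}\right).
\]
\item[(iii)] If $m\ge2\Lambda/\eps^2$, then $T_M(m,\eps)=1$.
\end{enumerate}
\end{theorem}

For $m=\lceil1/\eps\rceil$ this gives $\ln T_M=\Theta(M/\eps)$, with no logarithmic gap. As $m$ grows there are four regimes, whose boundaries are located up to constant factors:
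\begin{center}
\begin{tabular}{ll}
\toprule
Examples per agent & Agents needed by the market\\
\midrule
$m\le1/(12\eps)$ & no number suffices\\
$1/\eps\le m\le\Lambda/(400\eps)$ & $\exp(M^{\Theta(1)}/\eps)$\\
$12\Lambda/\eps\le m\le c\Lambda/\eps^2$ & $M^{\Theta(K)}$\\
$m\ge2\Lambda/\eps^2$ & one\\
\bottomrule
\end{tabular}
\end{center}
At the upper end of the third regime, a constant number of agents hold enough data between them, yet the market needs a power of $M$.

\section{Aggregation with real-valued hypotheses}\label{sec:real}

\paragraph{Calibrated CA does not help} Soft predictions could carry the information that labels discard. By Lemma \ref{lem:score}, however, a best response to $S_\ell$ maximizes $\omega$ wherever $p_t>0$ and minimizes it wherever $p_t<0$. Suppose $\omega$ has a unique maximizer and a unique minimizer, as it does for squared loss on an interval and for clipped cross-entropy. Then, apart from ties, the report is $\sgn p_t$ under other names. The runs used in our lower bounds contain no ties, so those bounds apply unchanged.

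\paragraph{A quadratic charge} The penalty term of CA cancels the part of the loss that does not depend on the label, and this is the part that makes overconfidence costly. We restore it. Agents post functions $z_t:\X\to[-1,1]$, starting from $z_0=0$, and receive the increments of
\[
S^{\rm quad}(z)=z(x)\,\tilde y-z(x')\,\tilde y''-\tfrac12z(x)^2 .
\]
The total payment is $S^{\rm quad}(z_T)\le2$. The designer needs neither true labels, nor the survey's error rates, nor the prior.

\begin{theorem}\label{thm:quad}
In equilibrium $z_t=\kappa p_t$, where $p_t(x)=\E[r_\theta(x)\mid z_1,\dots,z_{t-1},D_t]$. If the prior is supported on $M$ states, then for every $m\ge1$ the classifier $\sgn z_T$ has expected excess risk at most
\[
\sqrt{(1+16\ln M)/T}.
\]
\end{theorem}

The hard instances of Theorem \ref{thm:finite} have at most $M$ states, so $O(\ln M/\eps^2)$ agents suffice on all of them. The proof does not require $z_t$ to reveal $D_t$. It uses only that the report moves noticeably at the agent's own features, however small their $\mu$-measure is.

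\section{Concluding remarks}

A truthful market for classifiers eventually reaches excess risk $O(1/m)$ on every problem, but in the worst case it needs a number of agents exponential in the dual VC dimension. Our analysis assumes balanced binary labels, a known feature distribution and a common prior. The constants in Theorems \ref{thm:dual} and \ref{thm:finite} are large and not optimized. We leave two questions open: whether the factor $\ln(1/\eps)$ in Theorem \ref{thm:dual}(a) can be removed, and whether $\ln M$ in Theorem \ref{thm:quad} can be replaced by the VC dimension of the Bayes classifiers.

\section*{Appendix}

\subsection*{Proof for Lemma \ref{lem:score}}
\begin{proof}
Write $\ell(z,y)=\bar\ell(z)-y\,\omega(z)/2$, where $\bar\ell(z)$ is the average of $\ell(z,\pm1)$. The two $\bar\ell$ terms of $S_\ell$ cancel in expectation, leaving half the covariance of $\omega(f(X))$ and $\tilde Y$ given $\theta$. Now $\E[\tilde Y\mid X,\theta]$ equals $\kappa r_\theta(X)$ plus a constant, and $\int r_\theta\,d\mu=0$. So the covariance is $\kappa\int\omega(f)r_\theta\,d\mu$.
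\end{proof}

\subsection*{Proof for Lemma \ref{lem:edit}}
\begin{proof}
Given examples $(x_s,y_s)_{s\le k}$, flip $g$ on the cell $Q$ with probability
\[
\prod_{s=1}^k\left(\frac{\tau}{\nu_Q}\cdot\frac{\tau+\one(x_s\in Q)\,(1-y_sg(x_s))}{3}\right)\in[0,1].
\]
Given $\theta$ the factors are independent, each with mean $\frac{\tau}{3\nu_Q}(\tau+\mu(Q)+v_Q)=\frac\tau3(1+v_Q/\nu_Q)$. Flipping on $Q$ lowers the risk by $v_Q$, and these changes add over cells.
\end{proof}

We record three facts for repeated use.
\begin{enumerate}
\item[(F1)] Agent $t$ minimizes posterior risk, and $D_t$ is independent of $f_{t-1}$ given $\theta$. So $\Ex_{t-1}-\Ex_t$ is at least the expected gain of any rule that edits $g=f_{t-1}$ using $D_t$. In Lemma \ref{lem:edit}, the partition may depend on $g$ and on independent coins.
\item[(F2)] If $g$ and $h$ are constant on every cell, then $R_\theta(g)-R_\theta(h)\le\sum_Q(v_Q)_+$.
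\item[(F3)] If $\Ex_{t-1}-\Ex_t\ge\lambda>0$ whenever $\Ex_{t-1}>\eps$, then $\Ex_T\le\eps$ for $T=\lceil1/\lambda\rceil$, because $\Ex_0\le1$.
\end{enumerate}
Also, $\eta_k=\frac1k(1+\frac1k)^{-(k+1)}$ lies in $[\frac1{4k},\frac1{ek}]$, and $u(1+u)^k\ge-\eta_k$ for $u\in[-1,0]$.

\subsection*{Proof for Theorem \ref{thm:limit}}
\begin{proof}
\emph{Upper bound.} For all $u\in[-1,1]$,
\begin{equation}\label{eq:dual}
u_+\le\rho_m+\frac{\rho_m}{\eta_m}\,u(1+u)^m .
\end{equation}
This follows from the definition of $\eta_m$ when $u\le0$, and from that of $\rho_m$ when $u>0$.

Fix $\delta\in(0,1)$. Approximate the set $\{(\theta,x):h_\theta(x)=1\}$, in product measure, by a finite union of measurable rectangles. This yields a partition of $\X$ into some number $N$ of cells, and classifiers $\tilde h_\theta$ that are constant on them, with $\E\,\mu(\tilde h_\theta\ne h_\theta)\le\delta$. Split each cell according to the value of $g=f_{t-1}$. There are now at most $2N$ cells, and (F2) gives
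\begin{equation}\label{eq:cells}
\E\sum_Q(v_Q)_+\ge\Ex_{t-1}-\delta .
\end{equation}
Take $k=m$ and $\tau=\delta/(2N)$, so $\sum_Q\nu_Q\le1+\delta$. Apply \eqref{eq:dual} to $u=v_Q/\nu_Q$, multiply by $\nu_Q$ and sum. By Lemma \ref{lem:edit} and (F1),
\[
\Ex_{t-1}-\delta\le(1+\delta)\rho_m+\frac{\rho_m}{\eta_m}\Big(\frac3\tau\Big)^m(\Ex_{t-1}-\Ex_t).
\]
The last term tends to zero because $\Ex_t$ converges. Let $t\to\infty$ and then $\delta\to0$.

\emph{Lower bound.} Let $\mu$ be uniform on $\{\pm1\}$, let $g(x)=x$, and let $a$ attain the maximum defining $\rho_m$. The state $u$ equals $a$ with probability $p$ and $-1/(m+1)$ otherwise, and $r_u(x)=-ux$. Choose $p<\eta_m/(\eta_m+a(1+a)^m)$.

An example contradicts $g$ with probability $(1+u)/2$. If $j$ of the first agent's examples do so, its posterior mean of $u$ has the sign of
\[
\E[u(1+u)^j(1-u)^{m-j}]\le\E[u(1+u)^m]=pa(1+a)^m-(1-p)\eta_m<0 .
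\]
The first inequality holds pointwise, for either sign of $u$. So the agent posts $g$ whatever its data. The next agent then faces the same belief, and by induction all agents post $g$. Hence $\Ex_t=\E u_+=pa$, which can be made arbitrarily close to $\rho_m$.

\emph{Estimates.} We have $1/\rho_m=\min_{0<a\le1}\big(1/a+(1+a)^m/\eta_m\big)$. For $m=1$ this is $8$, attained at $a=1/2$. In general it is at least $1/\eta_m\ge em$, and $a=1/m$ shows that it is at most $m+4em<12m$. For the limit, put $a=s/m$ and use $m\eta_m\to1/e$. The minimizers $s$ stay in a compact subset of $(0,\infty)$ because $(1+s/m)^m\ge1+s$, and on such a set the convergence is uniform.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:dual}(a)}
\begin{proof}
Assume $d^*<\infty$. Haussler's theorem \cite{haussler} states that a family of binary functions on a probability space, of VC dimension at most $d$, has a subfamily of size at most $e(d+1)(2e/\delta)^d$ such that every member disagrees with some member of the subfamily with probability at most $\delta$.

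Apply it with $\delta=\eps/8$ to the functions $\theta\mapsto h_\theta(x)$, indexed by $x\in\X$, under the prior. Their VC dimension is at most $d^*$. We obtain $N$ centers in $\X$, with $\ln N\le Cd^*\ln(1/\eps)$. Assign each $x$ to the first center $\bar x$ with $\PP(h_\theta(x)\ne h_\theta(\bar x))\le\delta$, and put $\tilde h_\theta(x)=h_\theta(\bar x)$. By Fubini's theorem $\E\,\mu(\tilde h_\theta\ne h_\theta)\le\delta$. So \eqref{eq:cells} holds after the cells are split by $g=f_{t-1}$.

Take $k=\lceil1/\eps\rceil\le m$ and $\tau=1/(2N)$, so $\sum_Q\nu_Q\le2$. Since $v(1+v/\nu)^k\ge v_+-\eta_k\nu$ for $|v|\le\nu$, Lemma \ref{lem:edit} and (F1) give
\[
\Ex_{t-1}-\Ex_t\ge(6N)^{-k}\Big(\Ex_{t-1}-\frac\eps8-\frac{2\eps}e\Big).
\]
This is at least $(6N)^{-k}\eps/8$ when $\Ex_{t-1}>\eps$. By (F3), $\lceil8(6N)^k/\eps\rceil$ agents suffice.
\end{proof}

\subsection*{The hard instances}

Suppose $h_1,\dots,h_M\in\Hy$ realize all sign patterns. Choose one feature for each pattern and identify it with that pattern, so that $x\in\{\pm1\}^M$ and $h_\theta(x)=x_\theta$. Let $\theta$ be uniform on $[M]$, and put
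\[
\gamma=10\eps\le1/10,\qquad r_\theta(x)=\gamma x_\theta .
\]
A \emph{code} is a list $x^1,\dots,x^n\in\{\pm1\}^M$. It is \emph{admissible} if the fraction of $-1$ entries in each $x^i$ lies in $[\frac16,\frac13]$. A \emph{random code} has independent entries, each equal to $-1$ with probability $\frac14$. Given a code, a feature is drawn as $\sigma x^I$, with a uniform \emph{index} $I\in[n]$ and an independent uniform sign $\sigma$. The sign makes the classes balanced, so this is an $\Hy$-problem.

For an admissible code, the majority vote $g(\sigma x^i)=\sigma$ minimizes the prior expected risk. Its expected excess risk is $\gamma\,\PP(x^I_\theta=-1)\ge\gamma/6$.

The likelihood of a dataset $D=(x_s,y_s)_{s\le m}$ is proportional to $w_D(\theta)=\prod_s(1+\gamma y_sx_{s,\theta})$. For positive weights $w$ define
\[
\odds_i(w)=\sum_{\theta:\,x^i_\theta=1}w(\theta)\Big/\sum_{\theta:\,x^i_\theta=-1}w(\theta).
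\]
Call $D$ \emph{quiet} if $\odds_i(w_D)>4/3$ for all $i$.

\begin{lemma}\label{lem:quiet}
Suppose the code is admissible, $\PP(D\text{ is not quiet}\mid\theta)\le q$ for every $\theta$, and $T\le1/(4q)$. Let each agent see a prescribed subset of the earlier reports and report a Bayes classifier of its belief. Then every classifier computed from $f_1,\dots,f_T$ has expected excess risk at least $\gamma/8>\eps$. In particular $T_\Hy(m,\eps)\ge1/(4q)$.
\end{lemma}

\begin{proof}
We show by induction on $t\le T$ that $f_t=g$ almost surely on the event that $D_1,\dots,D_t$ are quiet. Let $G_t$ be the event that all reports seen by agent $t$ equal $g$. By the induction hypothesis, $G_t$ holds when $D_1,\dots,D_{t-1}$ are quiet. So $\PP(G_t\mid\theta)\in[\frac34,1]$ for every $\theta$. On $G_t$, the agent's posterior is proportional to $\PP(G_t\mid\theta)\,w_{D_t}(\theta)$. If $D_t$ is quiet, its odds at every $i$ exceed $\frac34\cdot\frac43=1$, and $g$ is its only Bayes classifier.

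Thus in every state, all $T$ reports equal $g$ with probability at least $\frac34$. On that event the law of the computed classifier does not depend on $\theta$. Every fixed classifier has prior expected excess risk at least $\gamma/6$, and excess risk is nonnegative in every state. The bound $\frac34\cdot\frac\gamma6$ follows.
\end{proof}

To verify quietness, let $w_D^{-i}$ be the product defining $w_D$ with the examples of index $i$ left out, and let $\xi^i_\theta=\one(x^i_\theta=-1)-\frac14$. Then
\begin{equation}\label{eq:odds}
\sum_\theta w(\theta)\,\xi^i_\theta\le\frac1{12}\sum_\theta w(\theta)\quad\Longleftrightarrow\quad\odds_i(w)\ge2 .
\end{equation}
Each example of index $i$ multiplies $\odds_i$ by at least $\frac{1-\gamma}{1+\gamma}\ge1-2\gamma$. So if $D$ has $j$ such examples,
\begin{equation}\label{eq:own}
\odds_i(w_D)\ge(1-2j\gamma)\,\odds_i(w_D^{-i}).
\end{equation}

\subsection*{Proof for Theorem \ref{thm:dual}(b)}
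\begin{proof}
Let $M=d^*$, or let $M$ be arbitrarily large if $d^*=\infty$. Put
\[
A=Me^{-9m\gamma}\ge3456,\qquad a=e^{-4m\gamma}/12,\qquad n=\lfloor e^{Ma^2}\rfloor .
\]
Then $Ma^2=Ae^{m\gamma}/144\ge24$, and $\ln n\ge Ma^2/2$.

\emph{The code.} We adapt the standard probabilistic construction of small-bias spaces (see \cite{nn} for this notion). Take a random code, and for $J\subseteq[n]$ let $\chi_J(\theta)=\prod_{l\in J}x^l_\theta$. Fix $i\notin J$. Given the other code words, the variables $\chi_J(\theta)\xi^i_\theta$ for $\theta\in[M]$ are independent and centered, each with a range of length one. By Hoeffding's inequality, the bound
\begin{equation}\label{eq:bias}
\Big|\frac1M\sum_\theta\chi_J(\theta)\,\xi^i_\theta\Big|\le a\sqrt{|J|+1}
\end{equation}
fails with probability at most $2e^{-2Ma^2(|J|+1)}$. At most $n^{j+1}$ pairs $(i,J)$ have $|J|=j$. So the total failure probability is at most $2\sum_{j\ge0}e^{-Ma^2(j+1)}<1$. Fix a code satisfying \eqref{eq:bias} for all $i\notin J$. The case $J=\emptyset$ shows that it is admissible.

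\emph{Examples at other features.} Fix any $D$ and $i$, and expand the product $w_D^{-i}$. Each set of $j$ examples contributes a term $\pm\gamma^j\chi_J$ with $i\notin J$ and $|J|\le j$. By \eqref{eq:bias} and $\sqrt{j+1}\le2^j$,
\[
\frac1M\sum_\theta w_D^{-i}(\theta)\,\xi^i_\theta\le a(1+2\gamma)^m\le\frac{e^{-2m\gamma}}{12}\le\frac{(1-\gamma)^m}{12}\le\frac1{12M}\sum_\theta w_D^{-i}(\theta).
\]
So $\odds_i(w_D^{-i})\ge2$ by \eqref{eq:odds}.

\emph{Repeated features.} Let $k=\lceil1/(6\gamma)\rceil\ge2$. Then $1-2(k-1)\gamma>2/3$. By \eqref{eq:own}, $D$ is quiet unless some index occurs at least $k$ times. In every state, that has probability at most
\[
\binom mkn^{1-k}\le\Big(\frac{em}k\Big)^kn^{-k/2}\le\exp\Big(k\Big(6m\gamma-\frac{Ma^2}4\Big)\Big)\le e^{-kA/576}=:q .
\]
Here we used $em/k\le e\cdot6m\gamma\le e^{6m\gamma}$, and $Ma^2/4\ge A(1+m\gamma)/576\ge A/576+6m\gamma$. As $kA/576\ge12$, Lemma \ref{lem:quiet} gives
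\[
\ln T_\Hy(m,\eps)\ge\frac{kA}{576}-\ln4\ge\frac{kA}{1152}\ge\frac{Me^{-90m\eps}}{69120\,\eps}.\qedhere
\]
\end{proof}

\subsection*{Proof for Theorem \ref{thm:finite}}
\begin{proof}
Since $M\ge\eps^{-5}$ and $\eps$ is small, $M$ exceeds any absolute constant we need. For upper bounds, we list $\Hy$ as exactly $M$ hypotheses, with repetitions if necessary.

\emph{Parts (i) and (iii).} If $m\le1/(12\eps)$ then $\rho_m>\eps$, and the two-state problem of Theorem \ref{thm:limit} proves (i). For (iii), the first agent does at least as well as empirical risk minimization over $\Hy$. Writing $\hat R$ for empirical risk, the excess risk of that rule is at most
\[
\max_{h\in\Hy}\big[R_\theta(h)-R_\theta(h_\theta)-\hat R(h)+\hat R(h_\theta)\big].
\]
Given $\theta$, each bracket is centered and sub-Gaussian with variance proxy $1/m$. So the expected maximum is at most $\sqrt{2\Lambda/m}\le\eps$. The same bound gives the claim about pooled data.

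\medskip
\emph{Upper bound in (ii) when $m\le14\Lambda/\eps$.} Let $s=\lceil Me^{-m\eps/3}\rceil\le M$. Choose $s$ entries of the list uniformly without replacement. Partition $\X$ by their values and the value of $g=f_{t-1}$. Apply Lemma \ref{lem:edit} with $k=m$ and $\tau=2^{-s-1}$, so $\sum_Q\nu_Q\le2$. Put $V=\sum_Q(v_Q)_+$. The function $\psi(u)=u(1+u)^m$ is convex on $[0,\infty)$, so Jensen's inequality gives
\[
\sum_Qv_Q\Big(1+\frac{v_Q}{\nu_Q}\Big)^m\ge\sum_Q\nu_Q\,\psi\Big(\frac{(v_Q)_+}{\nu_Q}\Big)-2\eta_m\ge V\Big(1+\frac V2\Big)^m-2\eta_m .
\]
Given $(\theta,g)$, the chosen hypotheses include $h_\theta$ with probability at least $s/M$. In that case $V\ge R_\theta(g)-R_\theta(h_\theta)$ by (F2). Suppose $\Ex_{t-1}>\eps$. Using Jensen's inequality again, together with $(1+\eps/2)^m\ge e^{m\eps/3}$ and $m\ge1/\eps$,
\[
\Ex_{t-1}-\Ex_t\ge\Big(\frac\tau3\Big)^m\Big(\frac sM\,\eps\Big(1+\frac\eps2\Big)^m-\frac2{em}\Big)\ge\Big(\frac\tau3\Big)^m\frac\eps4 .
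\]
By (F3), $\ln T_M\le Cms\le C(mMe^{-m\eps/3}+m)$. Finally, $me^{-m\eps/3}\le(6/\eps)e^{-m\eps/6}$, and $m\le196\Lambda^2/(m\eps^2)$ in this range.

\medskip
\emph{Upper bound in (ii) when $14\Lambda/\eps<m\le\Lambda/\eps^2$.} Let $j=\lceil6\Lambda/\eps\rceil\le7\Lambda/\eps\le m/2$. We use another editing rule. Pick $h$ uniformly from the list. For each example compute $y(h(x)-g(x))/2\in\{-1,0,1\}$, and replace zeros by fair signs. Given $(\theta,g,h)$, this produces $m$ independent signs with mean $v=R_\theta(g)-R_\theta(h)$. Post $h$ if their sum is at least $j$, and $g$ otherwise.

The probability $\pi(v)$ of posting $h$ is nondecreasing in $v$. A sign sequence with sum $z\ge j$ is $(1+v)^z(1-v^2)^{(m-z)/2}$ times as likely under mean $v$ as under mean $0$. Therefore
\begin{align*}
v\,\pi(v)&\ge v(1+v)^j\pi(0)\ge-\eta_j\pi(0)\ge-\eps\,\pi(0)&&\text{for }v\le0,\\
\pi(v)&\ge(1+\eps/2)^j(1-\eps^2/4)^{m/2}\pi(0)\ge e^{j\eps/3-m\eps^2/4}\pi(0)\ge4M\pi(0)&&\text{for }v\ge\eps/2 .
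\end{align*}
The second line shows that $v\,\pi(v)\ge4M\pi(0)(v-\eps/2)$ for all $v\ge0$. The rule picks $h_\theta$ with probability at least $1/M$. So if $\Ex_{t-1}>\eps$,
\[
\Ex_{t-1}-\Ex_t\ge\pi(0)\big(4(\Ex_{t-1}-\eps/2)-\eps\big)\ge\eps\,\pi(0).
\]
It remains to bound $\pi(0)$. Chebyshev's inequality gives $\pi(2j/m)\ge1-m/j^2\ge\frac12$. The relative entropy of $m$ signs of mean $2j/m$ with respect to fair signs is at most $4j^2/m$. By data processing, $4j^2/m\ge\frac12\ln(1/\pi(0))-\ln2$. Now (F3) yields $\ln T_M\le8j^2/m+\ln(8/\eps)$. This is at most $C\Lambda^2/(m\eps^2)$, because $\Lambda^2/(m\eps^2)\ge\Lambda\ge\ln(1/\eps)$.

\medskip
\emph{Lower bound in (ii), second term.} Let $\Hy$ consist of the coordinate functions on $\{\pm1\}^M$. Put
\[
B=\frac{\Lambda^2}{800m\gamma^2},\qquad n=\lceil\exp(M^{1/4})\rceil .
\]
For $1/\eps\le m\le\Lambda/(640000\,\eps^2)$ we have $B\ge8\Lambda$ and $m\gamma\le\Lambda/(20\gamma)$. Since $1/\eps\le M^{1/5}$ and $M$ is large, also $B\le M^{1/4}$ and $m^2\le M$. Fix the true state, draw a random code, and then draw $D$. Consider three events.
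\begin{enumerate}
\item Two examples share an index. This has probability at most $m^2/n\le Me^{-B}$.
\item For some $\theta$, $|\sum_sy_sx_{s,\theta}|>\Lambda/(10\gamma)$. Given the code, the summands are independent signs whose means have absolute value at most $\gamma$. By Hoeffding's inequality the probability is at most $2Me^{-B}$.
\item For some $i$, the weights $w=w_D^{-i}$ satisfy both $\max w/\min w\le\sqrt M$ and $\odds_i(w)<2$. These weights are independent of $x^i$. The first condition gives $(\sum w)^2/\sum w^2\ge\sum w/\max w\ge\sqrt M$. By \eqref{eq:odds} and Hoeffding's inequality the probability is at most $ne^{-\sqrt M/72}\le e^{-B}$.
\end{enumerate}
Suppose none of them occurs. The weight $w_D(\theta)$ is proportional to $\exp(\operatorname{artanh}(\gamma)\sum_sy_sx_{s,\theta})$, and $\operatorname{artanh}\gamma\le2\gamma$. So $\max w_D/\min w_D\le M^{2/5}$. Each $w_D^{-i}$ omits at most one example, so its ratio is at most $\frac{11}9M^{2/5}\le\sqrt M$. Hence $\odds_i(w_D^{-i})\ge2$ for all $i$, and $D$ is quiet by \eqref{eq:own}.

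It follows that $\sum_\theta\PP(D\text{ is not quiet}\mid\theta,\text{code})$ has expectation at most $4M^2e^{-B}$ over the code. With probability at least $\frac12$, it is at most $q:=8M^2e^{-B}$. The code is admissible with probability at least $1-2ne^{-M/72}>\frac12$. So some code has both properties, and Lemma \ref{lem:quiet} gives $T_M\ge e^B/(32M^2)\ge e^{B/2}$. That is, $\ln T_M\ge c\Lambda^2/(m\eps^2)$.

\medskip
\emph{Lower bound in (ii), first term.} If $m\eps\le\Lambda/100$, then $Me^{-90m\eps}\ge M^{1/10}\ge3456$. Theorem \ref{thm:dual}(b), applied to the same class, gives $\ln T_M\ge cMe^{-200m\eps}/\eps$. Otherwise $Me^{-200m\eps}/\eps\le e^{-100m\eps}/\eps\le1/(m\eps^2)$, and the second term dominates the first.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:quad}}
\begin{proof}
As in Lemma \ref{lem:score}, $\E[S^{\rm quad}(z)\mid\theta]=\int(\kappa zr_\theta-z^2/2)\,d\mu$. So the unique best response is $z_t=\kappa p_t$.

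Let $\F_t$ be generated by $z_1,\dots,z_t$. Let $P_t$ and $W_t$ be the posteriors of $\theta$ given $\F_t$ and given $(\F_{t-1},D_t)$, viewed as vectors in $\mathbb R^M$. Then $P_t=\E[W_t\mid\F_t]$. Write $r(x)=(r_\theta(x))_\theta$, so that $p_t(x)=\langle W_t,r(x)\rangle$, and let $p_0(x)=\langle P_0,r(x)\rangle$.

\emph{Reports determine posterior means.} Let $U$ be the range of $\Gamma=\int r(x)r(x)^\top d\mu$, and let $\X_0=\{x:r(x)\in U\}$. This is a fixed set of full measure. Since $\int z_t\,r\,d\mu=\kappa\Gamma W_t$, the projection of $W_t$ onto $U$ is $\F_t$-measurable, and so it equals the projection of $P_t$. Almost surely, then, $p_t(x)=\langle P_t,r(x)\rangle$ for all $x\in\X_0$ simultaneously. In particular $V_t:=\E\int(r_\theta-p_t)^2d\mu$ is nonincreasing, with $V_0\le1$.

\emph{The report moves at the agent's own feature.} Let $(x_1,y_1)$ be the first example of $D_t$. Let $p^-$ be the posterior mean of $r_\theta$ given $\F_{t-1}$ and the other $m-1$ examples, and put $\zeta=y_1-p^-(x_1)$. Given $\F_{t-1}$, the other examples and $x_1$, the variable $\zeta$ has mean zero. It is also a function of $(\F_{t-1},D_t)$. Therefore
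\[
\E\big[\zeta\,(p_t(x_1)-p_{t-1}(x_1))\big]=\E[\zeta\,r_\theta(x_1)]=\E\big(r_\theta(x_1)-p^-(x_1)\big)^2=\E\!\int(r_\theta-p^-)^2d\mu\ge V_t .
\]
The last equality holds because $x_1$ is independent of $(\theta,p^-)$. Since $|\zeta|\le2$, we get $\E|p_t(x_1)-p_{t-1}(x_1)|\ge V_t/2$.

\emph{Movement reveals information.} For $x\in\X_0$ let $\phi(\theta)=\pm(r_\theta(x)-p_{t-1}(x))/4$. This has mean zero under $P_{t-1}$, and $|\phi|\le\frac12$. Combine the variational bound $\KL(P_t\|P_{t-1})\ge\E_{P_t}\phi-\ln\E_{P_{t-1}}e^\phi$ with $e^\phi\le1+\phi+\phi^2$ to obtain
\[
\KL(P_t\|P_{t-1})\ge\tfrac14|p_t(x)-p_{t-1}(x)|-\tfrac1{16}\Var_{P_{t-1}}\big(r_\theta(x)\big).
\]
This holds for all $x\in\X_0$ at once, so we may set $x=x_1$. As $x_1$ is independent of $\F_{t-1}$, the variance has expectation $V_{t-1}$. Hence $\E\KL(P_t\|P_{t-1})\ge(2V_t-V_{t-1})/16$.

By the chain rule, the left sides sum to the mutual information between $\theta$ and $(z_1,\dots,z_T)$, which is at most $\ln M$. Thus
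\[
16\ln M\ge\sum_{t=1}^T(2V_t-V_{t-1})\ge TV_T-1 .
\]
Wherever $\sgn z_T$ disagrees with $h_\theta$ we have $|r_\theta|\le|r_\theta-p_T|$, however ties are broken. So the expected excess risk is at most $\E\int|r_\theta-p_T|\,d\mu\le\sqrt{V_T}\le\sqrt{(1+16\ln M)/T}$.
\end{proof}

\end{document}
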